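# Second choice, better prediction: sequential removal of Lasso variables in dense regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common check on a gene signature is to delete its genes, refit, and see how much accuracy is lost. We study this procedure for the Lasso under the joint latent variable model with independent Gaussian errors of equal variance, and prove that accuracy is gained. With a common, sufficiently large $\ell_1$ budget, the excess prediction error of the second signature is asymptotically $0.343\ldots$ times that of the first, and that of the $k$th is about $2/(3k)$ times that of the first. These constants do not depend on the loadings, the number of factors or the noise levels. For a range of budgets, the second signature beats every point on the Lasso path of the full data. Continued removal lowers the error from order $\{n\log(p/\sqrt n)\}^{-1/2}$ to order $n^{-1}+p^{-1/2}n^{-1/4}$, and no choice of variables and penalty gives the Lasso a better order.

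**Keywords:** high-dimensional omics; Lasso; latent variable models; signature multiplicity; variable importance.

## 1 Introduction

The variables selected by the Lasso (Tibshirani 1996) in an omics study are usually reported as a signature of the outcome. Bratsberg et al. (2025) warn against reading much into such a signature. In their model, a few latent variables drive both the predictors and the outcome, and the Lasso predicts well although the regression vector is dense.

In an appendix, they delete the selected variables, run the Lasso on the rest, and repeat. The later signatures predict nearly as well as the first, which they interpret as the remaining variables almost compensating for the loss. In one of their two simulations, however, and in their breast cancer example, the second signature predicts *better* than the first. This suggests the question studied here. Is the Lasso's first choice of variables its best, and if not, how much can be gained by discarding it?

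### 1.1 Multiple signatures in omics data

Ein-Dor et al. (2005) found several disjoint gene sets with similar prognostic value in one data set. O'Hara et al. (2013) repeatedly removed the genes chosen by a sparse classifier, and found that accuracy survived many rounds. Statnikov and Aliferis (2010) analyze the causes of such multiplicity. This literature asks why later signatures are not much worse than the first.

Limit theorems for successive disjoint optima are known for random spanning trees and paths (Janson and Sorkin 2022; Gerke et al. 2020). There the quantity studied is the optimized cost, which can only deteriorate. The same holds for the training error of the Lasso, but it need not hold for the prediction error.

### 1.2 Existing theory for Lasso prediction

For regression vectors of bounded $\ell_1$-norm, the general guarantee is of order $\sqrt{\log p/n}$ (Greenshtein and Ritov 2004; Chatterjee 2013). Dalalyan et al. (2017) give a correlated design on which no penalty improves on $n^{-1/2}$. Matching upper and lower bounds are available for uncorrelated Gaussian predictors, for basis pursuit (Wang et al. 2022) and for the Lasso (Lecué and Shang 2026). The former have a logarithm in the denominator, which arises from the same Gaussian tail calculation as ours.

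In factor models, Bunea et al. (2022) study dense predictors, and Ferman (2021) shows that simplex-constrained least squares averages out measurement error by spreading its weights. Methods that refit the Lasso, such as those of Chzhen et al. (2019) and Liu (2026), build on the selected variables rather than discard them.

These results do not cover the later rounds of sequential removal, where the available columns depend on the response and on all earlier fits. We know of no previous theory for the prediction error in those rounds.

### 1.3 Illustrative example

The following calculation is heuristic, and the Appendix does not rely on it. Take one factor and equal loadings. Let $z_j$ be the standardized sample correlation between the measurement error of variable $j$ and the noise in the outcome. The Lasso weights are then roughly proportional to $(z_j-v)^+$ for a threshold $v$. Given the sum of the weights, the prediction error is governed by their sum of squares.

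After rescaling, the largest $z_j$ have intensity $e^{-x}$. Place the first threshold at zero. The weights have sum $\int_0^\infty xe^{-x}dx=1$ and sum of squares $\int_0^\infty x^2e^{-x}dx=2$.

Now delete everything above zero. To collect the same total weight, the threshold must fall to $-d$, where $e^d-1-d=1$, so $d=1.146$. The sum of squares becomes $2-d^2=0.686$. The first fit concentrates its weight on the variables that were luckiest in the training sample. Removing them forces the second fit to average more evenly over more variables.

### 1.4 Outline of the paper

Section 2 defines the model and the procedure. Section 3 gives the error in each round, the effect of retuning, and the best rate over all subsets of variables. Section 4 tabulates the constants. Proofs are in the Appendix.

## 2 Sequential removal under the joint latent variable model

The data $X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$ are $n$ independent observations from
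$$y=\beta^T\mathbf f+\epsilon,\qquad \mathbf x=A^T\mathbf f+\mathbf e,$$
where $\mathbf f\sim N(0,I_m)$, $\epsilon\sim N(0,\sigma^2)$ and $\mathbf e\sim N(0,\psi^2I_p)$ are independent. Both removal simulations of Bratsberg et al. (2025) have an error covariance of this form. We keep $m$, $\beta\ne0$, $\sigma>0$ and $\psi>0$ fixed, and assume the following.

- **A.1** The empirical distribution of the signed columns $\pm a_1,\dots,\pm a_p$ of $A$ converges weakly to a measure $\mu$. The support of $\mu$ is compact, spans $\mathbb R^m$ and contains every $a_j$.
- **A.2** As $n\to\infty$, we have $p/\sqrt n\to\infty$ and $\log p=n^{o(1)}$.

Condition A.1 holds almost surely for independent, identically distributed, bounded loadings with a nonsingular second moment matrix. A fraction of the variables may be pure noise.

Let $\gamma_0$ be the population regression vector, and let $R(\gamma)=\|\beta-A\gamma\|_2^2+\psi^2\|\gamma\|_2^2$. The out-of-sample and in-sample errors are
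$$\mathrm{PE}(\gamma)=\mathrm E\{\mathbf x^T(\gamma-\gamma_0)\}^2=R(\gamma)-R(\gamma_0),\qquad \mathrm{MSE}(\gamma)=\tfrac1n\|X(\gamma-\gamma_0)\|_2^2 .$$
Comparison with $A^T(AA^T)^{-1}\beta$ shows that $R(\gamma_0)=O(1/p)$.

A *Lasso fit on $U\subseteq\{1,\dots,p\}$ with budget $\tau$* minimizes $\|\mathbf y-X\gamma\|_2^2$ over vectors supported in $U$ with $\|\gamma\|_1\le\tau$. We always take a minimizer with at most $n$ non-zero entries. One exists, and almost surely every solution of the penalized Lasso with a positive penalty is such a fit (Tibshirani 2013).

Sequential removal with budget $t$ starts from $U_1=\{1,\dots,p\}$. In round $k$, it computes a Lasso fit $\hat\gamma_k$ on $U_k$ with budget $t$, records its support $S_k$, and sets $U_{k+1}=U_k\setminus S_k$. The smallest budget that can reproduce the signal is
$$t_*=\min\{\tau:\ \beta\in\tau\operatorname{conv}(\operatorname{supp}\mu)\}.$$
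For $t<t_*$, the prediction error stays bounded away from zero. We therefore take $t>t_*$.

The limits are described by one recursion. Put $G(d)=e^d-1-d$, $N_0=0$ and $N_1=c_1=1$. For $k\ge2$, define $d_k>0$, $N_k$ and $c_k$ by
$$N_{k-1}G(d_k)=1,\qquad N_k=N_{k-1}e^{d_k},\qquad c_k=1-\tfrac12N_{k-1}d_k^2. \tag{1}$$
Let $\kappa_k=1/(N_k-N_{k-1})$.

**Proposition 1.** *The sequence $c_k$ is positive and strictly decreasing. As $k\to\infty$,*
$$N_k\sim k^2/2,\qquad d_k\sim2/k,\qquad \kappa_k\sim1/k,\qquad c_k\sim2/(3k).$$

## 3 Prediction error of successive signatures

Write $L_k=\log\{p/(k^2\sqrt n)\}$.

**Theorem 1.** *Assume A.1 and A.2, and fix $t>t_*$. Let $K=K_n\ge1$ satisfy $L_K\to\infty$ and $K^2L_K=o(n)$. Then, uniformly in $k\le K$,*
$$\mathrm{PE}(\hat\gamma_k)=\{1+o_P(1)\}\,c_k\,\sigma\psi t\sqrt{\frac{2}{nL_k}},\qquad |S_k|=\{1+o_P(1)\}\,(N_k-N_{k-1})\frac{\psi t}{\sigma}\sqrt{2nL_k},$$
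*and $\mathrm{MSE}(\hat\gamma_k)=\{1+o_P(1)\}\mathrm{PE}(\hat\gamma_k)+O_P(n^{-1}\log p)$.*

**Remark 1.** Every fixed $K$ satisfies the conditions. Hence $\mathrm{PE}(\hat\gamma_k)/\mathrm{PE}(\hat\gamma_1)\to c_k$ in probability, and the same holds for the MSE. In particular, $c_2=0.3431\ldots$.

**Remark 2.** The number of rounds may grow as a power of $n$. The two conditions on $K$ say that a vanishing fraction of the variables has been removed, and that each signature has $o(n)$ members.

The gain could conceivably be an artifact of a poorly tuned first round. The next theorem rules this out. Put $r_n=\sigma\psi\sqrt{2/(nL_1)}$.

**Theorem 2.** *Assume A.1 and A.2, and fix $k$.*

*(i) Suppose the first $k-1$ rounds use a budget $t>t_*$. Taking the infimum over Lasso fits on $U_k$ with any budget,*
$$\inf\mathrm{PE}(\gamma)\ge r_n\{c_kt-\kappa_k(t-t_*)-o_P(1)\}.$$
*For $k=1$, the infimum equals $\{t_*+o_P(1)\}r_n$.*

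*(ii) Let $\mathcal T$ be a fixed finite set of budgets with $t_*\notin\mathcal T$ and $\max\mathcal T>t_*$. In each round, choose the budget in $\mathcal T$ with the smallest squared error on an independent validation sample of size $n$. With probability tending to one, each of the first $k$ rounds chooses the smallest budget above $t_*$. The error ratios of this procedure therefore also converge to $c_1,\dots,c_k$.*

**Remark 3.** Let $t_*<t<2.91\,t_*$. With probability tending to one, the second signature has a smaller prediction error than *every* Lasso fit on the full data, including the one chosen by an oracle. Part (i) also shows that a common budget close to $t_*$ is nearly optimal in each fixed round.

Finally, suppose that an oracle may hand the Lasso any subset of the variables, after seeing the data and the parameters. Sequential removal matches this oracle in order. Put
$$q_n=\min\{n,\ p^{1/2}n^{1/4}\}.$$

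**Theorem 3.** *Assume A.1 and A.2.*

*(i) There is $c>0$ such that, with probability tending to one, every Lasso fit on every subset $U$ and with every budget has $\mathrm{PE}\ge c/q_n$.*

*(ii) For every fixed $t>t_*$, sequential removal satisfies $\min_k\mathrm{PE}(\hat\gamma_k)=O_P(1/q_n)$.*

**Remark 4.** The optimally tuned Lasso benefits only logarithmically from additional variables. After removal, the benefit is polynomial until $p\asymp n^{3/2}$. From there on, the error has order $1/n$, as for least squares on the unobserved factors themselves.

## 4 Numerical values

Solving (1) gives the following limits.

| Round $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Error relative to round 1 | 1 | 0.343 | 0.220 | 0.163 | 0.130 |
| Size relative to round 1 | 1 | 2.146 | 3.215 | 4.262 | 5.299 |

We have not run simulations. For $n=100$ and $p=10^4$, Bratsberg et al. (2025) report first and second errors of 0.152 and 0.165 when $\psi^2=1$, and 0.145 and 0.129 when $\psi^2=0.5$. At these dimensions our formula gives $|S_2|\approx71\psi t$, which is comparable to $n$. Their experiments thus lie outside the range of Theorem 1 and do not test its constants.

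## 5 Discussion

The importance of a set of variables is often measured by the increase in error when the set is removed and the model is refitted. In the present model, this measure is asymptotically negative for the very set that the Lasso selects. The loadings determine which kinds of variables are selected, but the choice among similar variables is made by the noise. Later signatures are larger and more evenly weighted, and they average out more measurement error.

We do not propose sequential removal as a replacement for dense methods such as principal component regression. Our results describe what the diagnostic does, and how far screening alone can improve the Lasso.

The proofs use Gaussian errors that are independent and have equal variance. They do not describe the rounds beyond the range of Theorem 1. Nor do they cover tuning by cross-validation, whose held-out folds have already influenced the earlier removals.

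## References

Bratsberg, A., M. Thoresen, and J. J. Goeman (2025). Bad estimation, good prediction: the Lasso in dense regimes. arXiv:2502.07959.

Bunea, F., S. Strimas-Mackey, and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. *Journal of Machine Learning Research* 23.

Chatterjee, S. (2013). Assumptionless consistency of the Lasso. arXiv:1303.5817.

Chzhen, E., M. Hebiri, and J. Salmon (2019). On Lasso refitting strategies. *Bernoulli* 25.

Dalalyan, A. S., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

Ein-Dor, L., I. Kela, G. Getz, D. Givol, and E. Domany (2005). Outcome signature genes in breast cancer: is there a unique set? *Bioinformatics* 21, 171–178.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association* 116.

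Gerke, S., B. F. Mezei, and G. B. Sorkin (2020). Successive shortest paths in complete graphs with random edge weights. *Random Structures & Algorithms* 57.

Greenshtein, E. and Y. Ritov (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 971–988.

Janson, S. and G. B. Sorkin (2022). Successive minimum spanning trees. *Random Structures & Algorithms* 61.

Lecué, G. and Z. Shang (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Liu, G. (2026). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

O'Hara, S., et al. (2013). Iterative feature removal yields highly discriminative pathways. *BMC Genomics* 14, 832.

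Statnikov, A. and C. F. Aliferis (2010). Analysis and computational dissection of molecular signature multiplicity. *PLoS Computational Biology* 6.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58, 267–288.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* 7, 1456–1490.

Wang, G., K. Donhauser, and F. Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*; arXiv:2111.05987.

## Appendix A. Proofs for Sections 2 and 3

Dividing $X$ by $\psi$ multiplies the coefficients, $t$ and $t_*$ by $\psi$, so we take $\psi=1$. The letters $c,C$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\phi$ for the standard normal density. "With high probability" means with probability tending to one.

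### A.1 Proof of Proposition 1

From (1), $N_k=N_{k-1}(1+d_k)+1\to\infty$. Hence $d_k$ decreases to zero and $N_{k-1}d_k^2\to2$. It follows that
$$\sqrt{N_k}-\sqrt{N_{k-1}}=\sqrt{N_{k-1}}\,(e^{d_k/2}-1)\to2^{-1/2},$$
which gives the asymptotics of $N_k$ and $d_k$. For $k\ge2$,
$$\kappa_k=\frac{G(d_k)}{G'(d_k)}=1-\frac{d_k}{e^{d_k}-1}\le\frac{d_k}2,\qquad c_k=1-\frac{d_k^2}{2G(d_k)}.$$
The remaining claims follow from the power series of $G$. ∎

### A.2 Preliminaries

**A change of basis.** Write $X=FA+E$ and $\mathbf y=F\beta+\boldsymbol\epsilon$. Let $\hat\beta$ and $\epsilon_\perp$ be the coefficients and the residual of the least squares regression of $\mathbf y$ on $F$. Complete the columns of $F(F^TF)^{-1/2}$ and the vector $\epsilon_\perp/\|\epsilon_\perp\|$ to an orthonormal basis of $\mathbb R^n$.

In this basis, $E$ splits into blocks $Z$, $z^T$ and $W$, with $m$, $1$ and $n'=n-m-1$ rows. Their entries are independent standard normal variables, independent of $(F,\boldsymbol\epsilon)$. With $\tilde A=A+(F^TF)^{-1/2}Z$,
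$$\|\mathbf y-X\gamma\|^2=\|F(\hat\beta-\tilde A\gamma)\|^2+(\|\epsilon_\perp\|-z^T\gamma)^2+\|W\gamma\|^2. \tag{2}$$

We condition on $(F,\boldsymbol\epsilon,Z)$, restricted to an event of high probability on which
$$F^TF/n\to I,\quad \frac{\|\epsilon_\perp\|}{\sqrt n}\to\sigma,\quad\hat\beta\to\beta,\quad\max_i\|Z_i\|^2\le C\log p,\quad\sum_ie^{\|Z_i\|^2/4}\le Cp,$$
with deterministic rates of convergence. The signed columns $\pm\tilde a_i$ then lie in a fixed ball $B$, and their empirical law tends to $\mu$. For an affine function $\theta$ on $\mathbb R^m$, put $\|\theta\|=\sup_B|\theta|$. With high probability, also $\|z\|_\infty\le C\sqrt{\log p}$, and $\mathbf y$ and all columns of $X$ have norm at most $C\sqrt n$.

**Signed indices.** The index $j$ ranges over $\pm1,\dots,\pm p$. Vectors $x\in\mathbb R^p$ are extended by $x_{-j}=-x_j$, and likewise $\tilde a_{-j}=-\tilde a_j$. Norms and inner products still refer to $\mathbb R^p$, so that $\sum_jx_j^+=\|x\|_1$ and $\sum_jx_j^+x'_j=x^Tx'$. We write $j\in U$ when $|j|\in U$, and $\theta[j]$ for $\theta(\tilde a_j)$.

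**Optimality conditions.** Let $\gamma$ be a Lasso fit on $U$ with budget $\tau$, and suppose $\|\gamma\|_1\le Cn^{1/4}$. Then
$$\rho:=(\|\epsilon_\perp\|-z^T\gamma)/n'=\{\sigma+o(1)\}/\sqrt n .$$
Put $\Delta=W^TW/n'-I$. By (2), the Karush–Kuhn–Tucker conditions read
$$\rho\,(z_j-\ell[j])\le\gamma_j+(\Delta\gamma)_j\quad(j\in U),\qquad\text{with equality if }\gamma_j>0. \tag{3}$$
Here $\ell(a)=v-b^Ta$, where
$$v\ge0,\qquad v(\|\gamma\|_1-\tau)=0,\qquad \tilde A\gamma=\hat\beta-n'\rho(F^TF)^{-1}b. \tag{4}$$
We call $\ell$ the *frontier* of the fit. If $\gamma\neq0$, then $n'\rho v\le\|X^T(\mathbf y-X\gamma)\|_\infty\le Cn$. Also $\|F(\hat\beta-\tilde A\gamma)\|\le\|\mathbf y\|$. Hence $\|\ell\|\le C\sqrt n\le n$.

**A weighted deviation bound.** We use the matrix deviation inequality (Liaw et al. 2017). For a bounded set $\mathcal S\subset\mathbb R^p$, a standard normal vector $\xi$ and $s\ge1$, with probability at least $1-2e^{-s}$,
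$$\sup_{x\in\mathcal S}\big|\|Wx\|-\sqrt{n'}\|x\|\big|\le C\Big(\mathrm E\sup_{x\in\mathcal S}\xi^Tx+\sqrt s\sup_{x\in\mathcal S}\|x\|\Big). \tag{5}$$

**Lemma 1.** *Let $s\ge1$, and let $w_1,\dots,w_p\ge0$ be fixed weights with $\sum_ie^{-w_i^2/2}\le Cs$. Define $\|x\|_w=\|x\|/\sqrt s+s^{-1}\sum_iw_i|x_i|$. With probability at least $1-2e^{-s}$, for all $x$,*
$$\big|\|Wx\|-\sqrt{n'}\|x\|\big|\le Cs\|x\|_w .$$
*If $s\le n$, then on the same event, for all $x$ and $x'$,*
$$s^{-1}\sum_i|x_i|\,|(\Delta x')_i|\le C\sqrt{s/n}\,\|x\|_w\|x'\|_w .$$

*Proof.* If $\|x\|_w\le1$, then $\|x\|\le\sqrt s$ and $\xi^Tx\le\sqrt s\,\|(|\xi|-w)^+\|+s$. Since $\mathrm E\{(|\xi_i|-w_i)^+\}^2\le e^{-w_i^2/2}$, inequality (5) gives the first claim. For $s\le n$, that claim implies $|x^T\Delta x|\le Cs\sqrt{s/n}\,\|x\|_w^2$. Now polarize, and note that $\|x\|_w$ does not depend on the signs of the entries. ∎

### A.3 Proof of Theorem 1

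We show that round $k$ selects essentially the indices lying between two consecutive frontiers, and that the errors in this description do not accumulate. All constants and $o(1)$ terms are uniform in $k\le K$.

Define $u_k>0$, $h_k$, $s_k$ and $\omega$ by
$$\frac{2p\,\phi(u_k)}{u_k^2}=\frac t\sigma\sqrt n\,N_k,\qquad h_k=\frac1{ku_k},\qquad s_k=\frac{\sqrt n}{h_k},\qquad\omega=(s_K/n)^{1/4}.$$
Then $u_k$ is decreasing, $u_k^2\sim2L_k$, and $s_k\asymp ph_k\phi(u_k)=o(p)$. Moreover, $n^{-1/8}\le\omega\to0$. For $i\le k$ we have $u_i^2\le u_k^2+2\log(N_k/N_i)$, so $s_i\le Cs_k$.

For affine $\theta$, put
$$\ell_{k,\theta}=u_k-\theta/u_k,\qquad V_j(k,\theta)=(z_j-\ell_{k,\theta}[j])/h_k .$$
The definition of $u_k$ gives $u_k(u_{k-1}-u_k)=d_k\{1+O(u_k^{-2})\}$. Thus, for $k\ge2$ and bounded $\theta,\theta'$,
$$(\ell_{k-1,\theta}-\ell_{k,\theta'})/h_k=k(d_k+\theta'-\theta)+o(1)\quad\text{on }B. \tag{6}$$

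**Step 1: a contracting recursion.** Since $t>t_*$, the point $\beta/t$ is interior to $\operatorname{conv}(\operatorname{supp}\mu)$. The function $b\mapsto\log\int e^{b^Ta}d\mu-b^T\beta/t$ is therefore coercive. Its minimizer yields an affine $\theta_*$ with
$$\int(1,a)\,e^{\theta_*}d\mu=(1,\beta/t).$$
Let $\Gamma_\alpha(d)=\int_0^dx^\alpha e^{-x}dx$, and set $d_1=\infty$. By (1),
$$N_k\Gamma_0(d_k)=N_k-N_{k-1},\qquad N_k\Gamma_1(d_k)=1,\qquad N_k\Gamma_2(d_k)=2c_k. \tag{7}$$

**Lemma 2.** *There is $\varepsilon_0\in(0,1/4]$ with the following property. If $\varepsilon\le\varepsilon_0$, $k\ge2$ and $\|\theta-\theta_*\|\le\varepsilon$, then some affine $\bar\theta=\bar\theta(k,\theta)$ satisfies*
$$N_k\int(1,a)\,e^{\bar\theta}\,\Gamma_1(d_k+\bar\theta-\theta)\,d\mu=(1,\beta/t),$$
*together with $\|\bar\theta-\theta_*\|\le(1-\kappa_k/2)\varepsilon$ and $\|\bar\theta-\theta\|\le\varepsilon d_k$.*

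*Proof.* Put $\pi=e^{\theta_*}\mu$, $\xi=\theta-\theta_*$ and $\bar\theta=\theta+\kappa_k\zeta$. Since $e^d\Gamma_1(d)=G(d)$, the equation becomes
$$\int(1,a)\Big\{e^{\xi}\frac{G(d_k+\kappa_k\zeta)}{G(d_k)}-1\Big\}d\pi=0 .$$
The expression in braces equals $\xi+\zeta+\mathcal R$, where $|\mathcal R|\le C(\xi^2+\zeta^2)$ for $|\xi|,|\zeta|\le1$. The constant is uniform in $k$, because $\kappa_k=G(d_k)/G'(d_k)$, $G\le G'^2/2$ and $d_k\le d_2$.

Let $\Pi$ be the $L^2(\pi)$ projection onto affine functions. We must solve $\zeta=-\xi-\Pi\mathcal R$. For small $\varepsilon_0$, the right side maps the ball $\|\zeta+\xi\|\le\varepsilon/2$ continuously into itself, so it has a fixed point there. The two bounds follow from $\bar\theta-\theta_*=(1-\kappa_k)\xi+\kappa_k(\xi+\zeta)$ and $\kappa_k\le d_k/2$. ∎

For $k=1$, we set $\bar\theta=\theta_*$ and $\ell_{0,\theta}=\infty$.

**Step 2: one event for all rounds.** Fix $\varepsilon\le\varepsilon_0$. Let $\Theta$ be a $1/n$-net of the ball $\|\theta-\theta_*\|\le\varepsilon$, contained in that ball and of size $n^{O(1)}$. For $k\le K$ and $\theta\in\Theta$, define
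$$\bar V_j=V_j(k,\bar\theta),\qquad\Lambda=\{j:\ \ell_{k,\bar\theta}[j]<z_j\le\ell_{k-1,\theta}[j]\}.$$
Let $w_i=\min(|\bar V_i|,|\bar V_{-i}|)$ if this minimum is at least one, and $w_i=0$ otherwise. Define $\|\cdot\|_w$ with $s=s_k$. With high probability, the following hold for all pairs $(k,\theta)$.

- **(E1)** For $\omega\le\delta\le1$, at most $C\delta s_k$ indices have $|V_j(k,\theta)|\le\delta$ or $|\bar V_j|\le\delta$.
- **(E2)** For $\alpha=0,1,2$ and every monomial $\varphi$ of degree at most two,
$$\frac1{s_k}\sum_{j\in\Lambda}\varphi[j]\,\bar V_j^\alpha=\frac t\sigma k^{\alpha-1}N_k\int\varphi\, e^{\bar\theta}\,\Gamma_\alpha(d_k+\bar\theta-\theta)\,d\mu+o(1).$$
- **(E3)** $\sum_i\{(\|Z_i\|-w_i)^+\}^2\le Cs_k$.
- **(E4)** $s_k^{-1}\sum_i|x_i|\,|(\Delta x')_i|\le C\omega^2\|x\|_w\|x'\|_w$ for all $x,x'$.

We first check the means. The density of $V_j(k,\theta)$ at $x$ is
$$h_k\phi(u_k)\exp\Big\{\theta[j]-\frac xk-\frac{(\theta[j]-x/k)^2}{2u_k^2}\Big\}\le C\frac{s_k}p\,e^{-x/k}. \tag{8}$$
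This bounds the means in (E1), and gives $\mathrm Ee^{-w_i^2/8}\le Cs_k/p$. The mean in (E3) is then bounded using $\{(\|Z_i\|-w_i)^+\}^2\le Ce^{\|Z_i\|^2/4-w_i^2/8}$.

For (E2), integrate (8), with $\bar\theta$ in place of $\theta$, from zero to the endpoint given by (6). This gives the stated integral against the empirical law of the $\tilde a_j$, up to $o(1)$. Because $\|\bar\theta-\theta\|\le\varepsilon d_k$, the integrands, including the factor $k^{\alpha-1}N_k$, are uniformly bounded and Lipschitz. The empirical law may therefore be replaced by $\mu$.

When $k=1$, discarding the terms of (E2) with $\bar V_j>\log n$ changes the mean by $o(s_1)$ and, with high probability, does not change the sum. After pairing $j$ with $-j$, every sum above then has independent terms bounded by $n^{o(1)}$. By Bernstein's inequality, a deviation larger than $\omega s_k$ has probability at most $2\exp(-n^{1/5})$. A union bound over $(k,\theta)$ and dyadic $\delta$ proves (E1)–(E3), and also $\sum_ie^{-w_i^2/2}\le Cs_k$. The weights are independent of $W$, so Lemma 1 and another union bound give (E4).

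**Step 3: induction over the rounds.** This step is deterministic on the event of Step 2, for large $n$. We construct $\theta_k\in\Theta$ and write $V_j^{(k)}=V_j(k,\theta_k)$. Call $j\in U_k$ *misplaced in round $k$* if $|V_j^{(k)}|>\omega$ and exactly one of $V_j^{(k)}$ and $\hat\gamma_{k,j}$ is positive. The induction hypothesis is
$$\sum_{j\text{ misplaced}}(V_j^{(k)})^2\le\omega^3s_k,\qquad\ell_{k-1,\theta_{k-1}}-\ell_{k,\theta_k}\ge c_*h_k\ \text{ on }B, \tag{9}$$
where $c_*=\frac12\inf_kkd_k>0$. In particular, at most $\omega s_k$ indices are misplaced.

Assume (9) for the rounds before $k$. Use Step 2 with $\theta=\theta_{k-1}$, and drop the subscript from $s_k$ and $h_k$.

*(a) The earlier rounds removed almost exactly what lies above the last frontier.* For $k\ge2$, we claim that
$$\sum_{j\in U_k:\ V_j^{(k-1)}>0}\{1+(V_j^{(k-1)})^2\}\le C\omega s, \tag{10}$$
$$\#\{j:\ V_j^{(k-1)}\le0\text{ and }\hat\gamma_{i,j}>0\text{ for some }i<k\}\le C\omega s. \tag{11}$$
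An index in (10), or in (11) with $i=k-1$, either has $|V_j^{(k-1)}|\le\omega$ or was misplaced in round $k-1$. These indices are covered by (E1) and (9).

For an index in (11) with $i\le k-2$, the second part of (9) gives
$$-V_j^{(i)}\ge c_*\sum_{r=i+1}^{k-1}\frac{h_r}{h_i}\ge c_*\frac{i(k-1-i)}{k-1}>\omega .$$
So it was misplaced in round $i$. By (9), there are at most $C\omega^3s\{1/i+1/(k-1-i)\}^2$ such indices. Summing over $i$ proves (11).

Let $\Lambda'=\{j\in U_k:\bar V_j>0\}$. An index in $\Lambda'\setminus\Lambda$ appears in (10), and has $\bar V_j\le C(1+V_j^{(k-1)})$ by (6). If $j\in\Lambda\setminus\Lambda'$, then $\bar V_j\le C$ and $z_{-j}<0$, so $j$ or $-j$ is counted in (11). Hence (E2) remains true with $\Lambda'$ in place of $\Lambda$. For $k=1$, the two sets coincide.

The set $\Lambda'$ never contains both $j$ and $-j$. Define $\bar g\in\mathbb R^p$ by $\bar g_j=\bar V_j$ for $j\in\Lambda'$, with zeros at the other variables. By (E2) and Lemma 2,
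$$\|\bar g\|^2\le Cs,\qquad\frac1s\sum_j\bar g_j^+(1,\tilde a_j)=\frac{(t,\beta)}\sigma+o(1),\qquad\frac1s\sum_j\bar g_j^+|D[j]|\ge c\|D\| \tag{12}$$
for every affine $D$. For the last bound, note that $\mu$ is not supported on a hyperplane, so (E2) gives $s^{-1}\sum_j\bar g_j^+D[j]^2\ge c\|D\|^2$.

*(b) The Lasso fit is close to a multiple of $\bar g$.* Let $\gamma=\hat\gamma_k$ have frontier $\ell$. Put $g=\gamma/(\rho h)$ and $D=(\ell_{k,\bar\theta}-\ell)/h$. For $j\in U_k$, define $\eta_j$ and $\bar\eta_j$ by
$$\bar V_j+D[j]=g_j+(\Delta g)_j-\eta_j,\qquad\bar V_j=\bar g_j-\bar\eta_j . \tag{13}$$
By (3), $\eta_j\ge0$, with equality when $g_j>0$. Since $\bar V_j+\bar V_{-j}<0$, also $\bar\eta_j\ge0$, with equality when $\bar g_j>0$. Set
$$x=g-\bar g,\qquad P=\|x\|/\sqrt s,\qquad Q=s^{-1}\sum_{j\in U_k}(\bar g_j^+\eta_j+g_j^+\bar\eta_j).$$
Subtract the equations in (13), multiply by $g_j^+-\bar g_j^+$ and sum. This gives
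$$P^2+s^{-1}x^T\Delta g+Q=s^{-1}\sum_j(g_j^+-\bar g_j^+)D[j]\le o(1)\|D\|. \tag{14}$$

To verify the inequality in (14), write $D(a)=D_0+D_1^Ta$ and $\ell_{k,\bar\theta}(a)=\bar v-\bar b^Ta$. Then $\bar v>0$, $\bar b=o(1)$, $hD_0=\bar v-v$ and $hD_1=b-\bar b$. By (12), the middle expression in (14) equals
$$\frac{D_0(\|\gamma\|_1-t)+D_1^T(\tilde A\gamma-\beta)}{\rho\sqrt n}+o(1)\|D\| .$$
By (4), the first term in the numerator equals $\bar v(\|\gamma\|_1-t)/h\le0$. Also by (4), $\tilde A\gamma-\beta=-n'\rho h(F^TF)^{-1}D_1+o(1)$, so the second term is at most $o(1)\|D\|$.

Since $w_{|j|}\le|\bar V_j|\le|\bar g_j|+\bar\eta_j$, we have
$$\|\bar g\|_w\le C,\qquad \|g\|_w+\|x\|_w\le C(1+P+Q).$$
On $\Lambda'$, (13) gives $D[j]=x_j+(\Delta g)_j-\eta_j$. Hence (12) and (E4) yield
$$\|D\|\le C(P+Q+\omega^2\|g\|_w)\le C(P+Q)+o(1).$$

We now use (14) twice. First, $\|x\|^2+x^T\Delta x=\|Wx\|^2/n'\ge0$, so
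$$Q\le o(1)\|D\|+s^{-1}|x^T\Delta\bar g|\le o(1)(1+P+Q).$$
Thus $Q\le o(1)(1+P)$. Second, (14) and (E4) now give $P^2\le o(1)(1+P)^2$. We conclude that
$$P+Q+\|D\|=o(1),\qquad\|g\|_w\le C. \tag{15}$$

*(c) The hypothesis is restored.* The frontier is $\ell=\ell_{k,\hat\theta}$ with $\hat\theta=\bar\theta+D/k$. By Lemma 2, (15) and $\kappa_k\ge c/k$, we have $\|\hat\theta-\theta_*\|\le\varepsilon$. Choose $\theta_k\in\Theta$ within $1/n$ of $\hat\theta$. The second part of (9) then follows from (6). Moreover,
$$|V_j^{(k)}-\bar V_j-D[j]|\le k/n\le\omega/2 .$$
By (13), every misplaced index therefore has $|(\Delta g)_j|\ge|V_j^{(k)}|/2$.

Let $x'_i$ be the largest $|V_j^{(k)}|$ over misplaced $j\in\{i,-i\}$, or zero if there is none. Put $Y=\|x'\|/\sqrt s$. Since $|V_j^{(k)}-\bar V_j|\le1/2$, we have $w_i\le2x'_i$ whenever $x_i'>0$. Hence $\|x'\|_w\le Y+2Y^2$. By (E4) and (15),
$$Y^2\le2s^{-1}\sum_ix'_i|(\Delta g)_i|\le C\omega^2(Y+2Y^2).$$
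Thus $Y\le C\omega^2$. The sum in (9) is at most $2sY^2\le\omega^3s$, which completes the induction.

**Step 4: conclusion.** We have $\rho h\sim\sigma/s$. By (15), (E2) and (7),
$$\|\gamma\|^2=\{1+O(\varepsilon)+o(1)\}\,\frac{2c_k\sigma t}{\sqrt n\,u_k}\asymp\frac1s .$$
The set $\{j:g_j>0\}$ differs from $\Lambda'$ only in misplaced indices and in indices with $|\bar V_j|\le2\omega+\|D\|$. There are $o(s)$ of these. So (E2) and (7) give
$$|S_k|=\{1+O(\varepsilon)+o(1)\}\,(N_k-N_{k-1})\frac t\sigma\sqrt n\,u_k .$$

It remains to bound the bias. Since $b=o(1)$, (4) gives $\|\tilde A\gamma-\hat\beta\|=o(n^{-1/2})$. By (E3) and (15),
$$\|Z\gamma\|\le\frac Cs\Big(\sqrt s\,\|g\|+\sum_iw_i|g_i|\Big)\le C .$$
As $\|\hat\beta-\beta\|=O_P(n^{-1/2})$, we obtain $\|\beta-A\gamma\|^2=O_P(1/n)$, uniformly in $k$. Both this term and $R(\gamma_0)$ are $o_P(1/s)$. Since $\varepsilon$ is arbitrary, the formulas for PE and $|S_k|$ follow.

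Finally, by (E4),
$$\|X\gamma-F\beta\|^2=\|F(\tilde A\gamma-\beta)\|^2+(z^T\gamma)^2+\|W\gamma\|^2=O_P(\log p)+\{1+o(1)\}\,n\|\gamma\|^2 .$$
Together with $\mathrm E\|X\gamma_0-F\beta\|^2=nR(\gamma_0)=O(n/p)$, this gives the formula for the MSE. ∎

### A.4 Proof of Theorem 2

Constants may now depend on the fixed $k$. Put $u=u_k$ and $s=u\sqrt n$, so that $r_n\sim2\sigma/s$. We prove that, for any fixed $C'$, uniformly over non-zero Lasso fits on $U_k$ with $\|\gamma\|^2\le C'/s$,
$$\|\gamma\|^2/r_n\ge c_kt+\kappa_k(\|\gamma\|_1-t)-o_P(1). \tag{16}$$

**Step 1: the available variables.** Let $\ell^*=\ell_{k-1,\theta_*}$ if $k\ge2$, and $\ell^*=u+u^{-1/2}$ if $k=1$. Put
$$U^*=\{j:\ z_j\le\ell^*[j],\ z_{-j}\le\ell^*[-j]\},\qquad\nu_j=\phi(\ell^*[j])/u .$$
Then $\sum_j\nu_j=(t/\sigma)\{N_{k-1}+o(1)\}s$. The sets $U^*$ and $U_k$ differ in $o_P(s)$ indices. For $k=1$, this is a Gaussian tail bound. For $k\ge2$, (10), (11) and (E1) bound the difference by $C(\omega+\varepsilon)s$, and $\varepsilon$ is arbitrary.

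For any affine $\ell$, put $V_j=u(z_j-\ell[j])$ and $H(x)=\#\{j\in U^*:V_j>x\}$. Let $\bar H(x)$ be the mean of $H(x)$ for fixed $\ell$. With high probability,
$$|H(x)-\bar H(x)|\le n^{-1/10}\{\bar H(x)+s\}\qquad\text{for all }\|\ell\|\le n,\ |x|\le u. \tag{17}$$
Indeed, $\ell+x/u$ can be bracketed by two functions at distance $O(1/p)$, taken from a grid of size $\exp(n^{o(1)})$. The corresponding means differ by $O(1)$. At each grid point, Bernstein's inequality gives half the stated bound except with probability $\exp(-cn^{3/10})$.

**Step 2: inequalities for the means.** Let $f_j$ be the sub-density of $V_j$ on the event $j\in U^*$. Its support ends at $T_j=u(\ell^*-\ell)[j]$. The form of $\phi$ gives two properties.

- The function $e^{\varsigma x}f_j(x)$ is nondecreasing for $x\le T_j$, where $\varsigma=\|\ell^*\|/u\to1$.
- If $T_j-x\ge0$ is bounded, then $f_j(x)=\{1+o(1)\}\nu_je^{T_j-x}$, uniformly.

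Applying the first when $T_j\ge2$, and the second otherwise, we get
$$\bar H(-1)\le C\bar H(1)+Cs. \tag{18}$$

Let $\kappa=\kappa_k$ if $k\ge2$, and fix any $\kappa\in(0,1)$ if $k=1$. Let $\chi(x)=x^2-2\kappa x$ on $[0,M]$, extended continuously by constants on both sides. Choose $M>2$ so large that $\int_0^M\chi(x)e^{-x}dx>0$. This is possible because $\kappa<1$.

Suppose $T_j>M$. As $\chi$ changes sign only at $2\kappa$, the first property gives
$$\int\chi f_j\ge f_j(2\kappa)e^{2\varsigma\kappa}\int_0^M\chi(x)e^{-\varsigma x}dx\ge0 .$$
If $T_j<0$, the integral is zero. If $0\le T_j\le M$, it equals $\nu_j\{\Xi(T_j)+o(1)\}$, where
$$\Xi(T)=2(1-\kappa)G(T)-T^2 .$$

Now $\Xi'=2(G-\kappa G')$, and $G/G'$ increases from 0 to 1. So $\Xi$ has a finite, negative minimum on $[0,\infty)$. For $k\ge2$, the minimum is attained at $d_k$ and equals $2(c_k-\kappa_k)/N_{k-1}$. For $k=1$, we have $\sum_j\nu_j=o(s)$ and $c_1=\kappa_1$. In both cases, uniformly in $\ell$,
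$$\int_0^M\chi'(x)\bar H(x)\,dx=\sum_j\int\chi f_j\ge\frac{2t}\sigma(c_k-\kappa_k)s-o(s). \tag{19}$$

**Step 3: application to a fit.** Let $\ell$ be the frontier of $\gamma$, and put $g=u\gamma/\rho$. Then $\|g\|^2\le Cs$. By (5) and a union bound, with high probability every principal $r\times r$ submatrix of $\Delta$ has norm at most
$$C\big(\sqrt{r\log p/n}+r\log p/n\big).$$
Since $g$ has at most $n$ non-zero entries, the sum of $g_i^2+(\Delta g)_i^2$ over any set of at most $n$ variables is at most $Cs\log^2p=o(n)$.

By (3), an index $j\in U_k$ has $|g_j|+|(\Delta g)_j|\ge1$ if $V_j>1$, or if $g_j>0$ and $V_j\le-1$. There are thus at most $Cs\log^2p$ such indices. By (17) and (18), the same bound holds for $H(-1)$ and $\bar H(-1)$. It therefore also holds for the number of $j\in U_k$ with $g_j>0$ or $V_j>0$.

Condition (3) also gives $|g_j^+-V_j^+|\le|(\Delta g)_j|$. Applying the submatrix bound to this smaller set of indices, and then the Cauchy–Schwarz inequality, we get
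$$\sum_{j\in U_k}(g_j^+-V_j^+)^2\le\frac{Cs^2\log^3p}n=o(s),\qquad\sum_{j\in U_k}|g_j^+-V_j^+|\le Cs\sqrt{\frac{s\log^5p}n}=o(s). \tag{20}$$
The function $\chi$ is bounded, and $\chi(x)\le(x^+)^2-2\kappa x^+$. Hence (20), (17) and (19) give
$$\|g\|^2-2\kappa\|g\|_1\ge\sum_{j\in U^*}\chi(V_j)-o_P(s)\ge\frac{2t}\sigma(c_k-\kappa_k)s-o_P(s).$$
In particular, $\|\gamma\|_1$ is bounded. Rescaling by $\rho/u\sim\sigma/s$ gives (16), after letting $\kappa\uparrow1$ if $k=1$.

With high probability, these fits also use their whole budget. Otherwise $v=0$ by (4), so $V_{-j}=-V_j$ and $H(-1)\ge p-O_P(s)$. But (20) gives $H(1)\le Cs$, and then (17) and (18) give $H(-1)\le Cs=o(p)$.

**Step 4: conclusion.** A fit with $\mathrm{PE}(\gamma)\le Cr_n$ has $\|\gamma\|^2\le C'/s$ and $\|\beta-A\gamma\|=o(1)$. The latter implies $\|\gamma\|_1\ge t_*-o(1)$. Since $\mathrm{PE}(\gamma)\ge\|\gamma\|^2-o(r_n)$, (16) proves the lower bound in (i). For $k=1$, Theorem 1 with $t\downarrow t_*$ gives the matching upper bound.

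For (ii), let $t$ be the smallest element of $\mathcal T$ above $t_*$. Consider the finitely many candidate fits on the sets $U_1,\dots,U_k$ generated by budget $t$. These depend only on the training data. Budgets below $t_*$ give errors bounded away from zero. By (16), with high probability, budgets above $t$ give errors at least $1+c$ times that of budget $t$.

Given the training data, the mean validation loss of a candidate minus that of $\gamma_0$ has expectation PE and variance at most $C(\mathrm{PE}+\mathrm{PE}^2)/n$. Since $nr_n\to\infty$, it equals $\{1+o_P(1)\}\mathrm{PE}$. By induction on the round, $t$ is chosen each time. ∎

### A.5 Proof of Theorem 3

**Part (i).** Write $q=q_n$. Since $R(\gamma_0)=o(1/q)$, it suffices to show that every fit with $R(\gamma)\le1/q$ has $\|\gamma\|^2\ge c/q$. Such a fit satisfies
$$t_*/2\le\|\gamma\|_1\le\sqrt n\,\|\gamma\|\le n^{1/4}.$$
This settles the case $q=n$. Assume now that $q=p^{1/2}n^{1/4}<n$.

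Let $\ell'$ range over an $n^{-2}$-net of $\{\|\ell\|\le n\}$ of size $n^{O(1)}$. Let $h=Mq/p$ with $M\in\{1,2,4,\dots\}$, and put
$$w_i=\min_{j=\pm i}|z_j-\ell'[j]|/h .$$
Since $\mathrm Ee^{-w_i^2/2}\le2h$, Bernstein's inequality gives $\sum_ie^{-w_i^2/2}\le CMq$, except with probability $e^{-cMq}$. In particular, at most $CMq$ of the weights are below one. Apply Lemma 1 with $s=Mq\le Mn$, and take a union bound. With high probability, for all $\ell'$, $M$ and $x$,
$$\|x\|_1\le C\sqrt{Mq}\,\|x\|+\sum_iw_i|x_i|,\qquad\|Wx\|\le C\sqrt{Mn}\,\|x\|+C\sum_iw_i|x_i| . \tag{21}$$
This event does not involve $U$.

Given the fit, take $\ell'$ nearest to its frontier $\ell$, and put $J=\sum_j\gamma_j^+|z_j-\ell'[j]|$. Choose the smallest $M$ for which
$$J\le h\sqrt{Mq}\,\|\gamma\|=M^{3/2}\sqrt{n/q}\,\|\gamma\| .$$
Then $\sum_iw_i|\gamma_i|\le\sqrt{Mq}\,\|\gamma\|$. If $M=1$, the first bound in (21) gives $t_*/2\le C\sqrt q\,\|\gamma\|$, as required.

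Suppose $M>1$. By the equality in (3), some vector $\gamma'$, obtained from $\gamma$ by changing signs, satisfies
$$\rho\sum_j\gamma_j^+|z_j-\ell[j]|=(W\gamma')^TW\gamma/n'\le CM\|\gamma\|^2,$$
where we used the second bound in (21). Replacing $\ell$ by $\ell'$ changes the sum by at most $n^{-2}\|\gamma\|_1\le\|\gamma\|^2$. Hence $J\le CM\sqrt n\,\|\gamma\|^2$. By the minimality of $M$, also $J\ge cM^{3/2}\sqrt{n/q}\,\|\gamma\|$. Together these give $\|\gamma\|\ge c/\sqrt q$.

**Part (ii).** Put $\zeta_k=k\sqrt{nL_k}$ for $L_k\ge1$. Then $\zeta_k=p^{1/2}n^{1/4}(L_ke^{-L_k})^{1/2}$, and $\zeta_1=o(q)$ by A.2.

Take any $M_n\to\infty$ with $M_n\le q/\zeta_1$. Let $K$ be the largest integer with $L_K\ge1$ and $\zeta_K\le q/M_n$. Then $L_K\to\infty$ and $K^2L_K\le n/M_n^2$, so Theorem 1 applies. Maximality gives $q/M_n<\zeta_{K+1}\le2\zeta_K$. By Theorem 1 and Proposition 1, with high probability,
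$$\min_k\mathrm{PE}(\hat\gamma_k)\le\mathrm{PE}(\hat\gamma_K)\le C/\zeta_K\le CM_n/q .$$
This holds however slowly $M_n$ diverges. Hence $q\min_k\mathrm{PE}(\hat\gamma_k)$ is bounded in probability. ∎
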